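\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\LARGE \bf Which Logarithmic Norms Characterize Incremental\\ Exponential Stability After a Change of Coordinates?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A perturbed contractive system remains incrementally exponentially stable when the logarithmic norm of its Jacobian has uniformly negative average along trajectories. This integral test is far from necessary in the given coordinates. For time-varying systems on $\R^n$ with continuous and bounded Jacobian, we determine exactly the norms for which it becomes necessary after a time-varying, uniformly bi-Lipschitz change of coordinates. They are the inner-product norms and, when $n\ge3$, the norms admitting a norm-one projection onto a hyperplane. In particular, the $\ell_1$ and $\ell_\infty$ tests are lossless in every dimension except two. In the positive cases no state is added, every rate below the true one is certified, and the change of coordinates can move all points arbitrarily little. As a consequence, every incrementally exponentially stable system in this class has a uniformly bounded, conformally flat contraction metric.
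\end{abstract}

\begin{keywords}
Contractivity, logarithmic norms, converse theorems, perturbed systems, time-varying systems.
\end{keywords}

\section{Introduction}

Logarithmic norms certify incremental exponential stability (IES) through one scalar function of the Jacobian. The classical condition asks this function to be uniformly negative \cite{sontag,bullo}. Coppel's inequality \cite{coppel} shows that less is enough: the function may be positive at times, provided its integral along each trajectory decreases at a linear rate. Oliveira, Honarpisheh, Bozdag and Sznaier \cite{source} use this mechanism to identify time-varying perturbations that can destroy infinitesimal contraction and still preserve IES. Their work raises the question of how far the mechanism reaches. Does it account for every perturbation that preserves IES?

In fixed coordinates it does not, since a Hurwitz matrix may have a positive logarithmic norm. For linear systems with bounded coefficients and the Euclidean norm, a Lyapunov transformation removes this defect \cite{adrianova}. For nonlinear systems, the usual converse results replace the norm by a state-dependent Riemannian metric \cite{ls}; see \cite{forni} for the Finsler framework. This amounts to choosing a separate Lyapunov transformation along each trajectory. These transformations need not be the Jacobian of any map, because the metric may be curved \cite{wensing}. Actual coordinates are constructed by Yi and Manchester \cite{yi}, who linearize autonomous contracting systems on compact sets and also study time-varying extensions. Our question is different: the norm is prescribed, and the coordinates must have bounded distortion over all of space and time.

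This letter answers the question for every norm, within the class of systems with continuous and bounded Jacobian. Call a norm \emph{lossless} if every IES system in this class passes the integral test in some time-varying, uniformly bi-Lipschitz coordinates. We prove that inner-product norms are always lossless, and that in the plane no other norm is. For $n\ge3$, a norm is lossless exactly when it admits a norm-one projection onto a hyperplane, as every weighted $\ell_p$ norm does.

For lossless norms we obtain a converse to the perturbation mechanism of \cite{source}, with the integral taken along trajectories rather than after a supremum over the state. We also show that, in the new coordinates, a scalar weight can replace a matrix-valued contraction metric. The construction applies on open forward-invariant sets as well, such as the interior of an invariant safe set. These are existence results: the coordinates oscillate rapidly, use a finite preview of the flow, and depend on time even for autonomous systems.

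The proof distributes the conservatism of the test among trajectories. At any instant a thin family of trajectories absorbs the unwanted deformation, and this family moves so that each trajectory takes part only briefly. We borrow laminates from convex integration \cite{gromov,ms} and coarse differentiation from \cite{efw}. The curvature of the cone of positive definite matrices has been used before to construct adapted metrics \cite{kmp}. The planar obstruction relies on a theorem of Florio \cite{florio}.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for its induced matrix norm, $e_i$ for the standard basis and $\nabla$ for the Jacobian in the state. The singular values of $A$ are $s_1(A)\ge\dots\ge s_n(A)$. The \emph{generator} of a path of invertible matrices is $\J[A]=\dot AA^{-1}$. It is unchanged when $A$ is multiplied on the right by a constant invertible matrix.

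Consider
\begin{equation}\label{sys}
\dot x=f(x,t),\qquad x\in\R^n,\quad t\ge0,
\end{equation}
and denote its flow by $\varphi(t;s,x)$. The following assumption holds throughout.

\begin{assumption}\label{ass}
The maps $f$ and $\nabla f$ are continuous, and $\|\nabla f\|\le M$ on $\R^n\times[0,\infty)$ for some $M\ge1$.
\end{assumption}

\begin{definition}
System \eqref{sys} is \emph{IES} with overshoot $K$ and rate $c>0$ on a nonempty forward-invariant set $G$ if
\[
|\varphi(t;s,x)-\varphi(t;s,y)|\le Ke^{-c(t-s)}|x-y|
\]
for all $x,y\in G$ and $t\ge s\ge0$. When $G$ is not mentioned, $G=\R^n$.
\end{definition}

If $G$ is open, IES implies
\begin{equation}\label{jac}
\|\nabla\varphi(t;s,x)\|\le Ke^{-c(t-s)},\qquad x\in G,\quad t\ge s.
\end{equation}
Since $\|\nabla\varphi(t;s,x)\|\ge e^{-M(t-s)}$, this forces $c\le M$. A set is \emph{$K'$-reachable} \cite{sontag} if any two of its points $x,y$ are joined within it by a $C^1$ curve on $[0,1]$ of speed at most $K'|x-y|$. On such a set, integrating \eqref{jac} along curves gives back IES.

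\subsection{Contraction Theory}

Fix any norm $|\cdot|_*$ on $\R^n$, with induced norm $\|\cdot\|_*$ and logarithmic norm
\[
\mu(J)=\lim_{h\to0^+}\frac{\|I+hJ\|_*-1}{h}.
\]
The function $\mu$ is subadditive, positively homogeneous and Lipschitz. It satisfies $\mu(J)\le\|J\|_*$ and $\mu(J+aI)=\mu(J)+a$. Coppel's inequality \cite{coppel} reads
\begin{equation}\label{cop}
\|A(t)A(s)^{-1}\|_*\le\exp\int_s^t\mu(\J[A])\,d\tau,\qquad t\ge s.
\end{equation}

\begin{definition}
A \emph{uniform change of coordinates} is a $C^1$ map $z=\Phi(x,t)$ such that each $\Phi(\cdot,t)$ is a diffeomorphism of $\R^n$, $\|(\nabla\Phi)^{\pm1}\|\le L$ for some constant $L$, and the transformed system $\dot z=F(z,t)$ has a continuous Jacobian. It satisfies the \emph{integral test} with rate $\lambda$ on $G$ if, for some $\kappa>0$,
\begin{equation}\label{test}
\int_s^t\mu\big(\nabla F(z(\tau),\tau)\big)\,d\tau\le\kappa-\lambda(t-s)
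\end{equation}
whenever $t\ge s\ge0$ and $z(\tau)=\Phi(\varphi(\tau;s,x),\tau)$ with $x\in G$.
\end{definition}

By \eqref{cop}, the test with $\lambda>0$ implies \eqref{jac} with $c=\lambda$ and some $K$.

\begin{definition}
The norm $|\cdot|_*$ is \emph{lossless} if every IES system satisfying Assumption~\ref{ass} passes the integral test on $\R^n$, with some $\lambda>0$, after a uniform change of coordinates.
\end{definition}

\section{Lossless Norms}

Our main result is the following classification.

\begin{theorem}\label{main}
A norm on $\R^n$ is lossless if and only if one of the following holds:
\begin{itemize}
\item[(a)] it is induced by an inner product;
\item[(b)] $n\ge3$ and some linear projection $P$ of rank $n-1$ has $\|P\|_*=1$.
\end{itemize}
\end{theorem}

Sufficiency is Proposition~\ref{suff} below. Necessity follows from Propositions~\ref{hyper} and~\ref{plane} in Section~IV, since every norm on $\R$ satisfies (a).

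Constants in $O(\cdot)$ depend only on $n$ and $|\cdot|_*$. For an interval $I$ and $d>0$, we let $\one_I^d$ be a smooth function that equals one on $I$, vanishes outside the $d$-neighborhood of $I$, is monotone on each side of $I$, and has derivative $O(1/d)$.

\subsection{Paths of Matrices}

Three lemmas prepare the construction. The first says that, on most long time windows, a linear system is close to a constant diagonal one.

\begin{lemma}\label{straight}
Given $\varepsilon\in(0,1)$ and $\ell_0\ge1$, there is $T$ with the following property. Let $A$ be a smooth path on an interval of length $T$ with $\|\J[A]\|\le2M$. The interval splits into windows of a common length $\ell\ge\ell_0$ such that, except on windows of total length at most $\varepsilon T$,
\begin{equation}\label{fact}
A(t)=B(t)e^{t\Lambda}U,\qquad \|B(t)^{\pm1}\|\le e^{O(M\varepsilon\ell)}.
\end{equation}
Here $t\in[0,\ell]$ is measured from the start of the window, $U$ is constant, and $B(0),B(\ell)\in SO(n)$. The matrix $\Lambda$ is diagonal, with entries
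\[
\lambda_i=\ell^{-1}\log s_i\big(A(\ell)A(0)^{-1}\big)\in[-2M,2M].
\]
\end{lemma}

\begin{proof}
Give the positive definite matrices the distance
\[
\rho(A^\top A,C^\top C)=\Big(\sum_i\log^2s_i(AC^{-1})\Big)^{1/2}.
\]
This space is nonpositively curved, and its geodesics are the curves $U^\top e^{2t\Lambda}U$ \cite[Ch.~6]{bhatia}. Thus every geodesic $(g_a)_{a\in[0,1]}$ and every point $g$ satisfy
\begin{equation}\label{cat}
\rho(g,g_a)^2\le(1-a)\rho(g,g_0)^2+a\rho(g,g_1)^2-a(1-a)\rho(g_0,g_1)^2.
\end{equation}
The path $g=A^\top A$ has speed at most $v_0=2\sqrt n\,M$.

Put $k=\lceil1/\varepsilon\rceil$, $\ell_j=k^j\ell_0$ and $T=\ell_{k^3}$. Define the energy of $[s,t]$ as $\rho(g(s),g(t))^2/(t-s)$. By the triangle and Cauchy--Schwarz inequalities, subdividing an interval does not decrease total energy. The total energies $E_j$ of the partitions into intervals of length $\ell_j$ therefore satisfy $v_0^2T\ge E_0\ge E_1\ge\dots\ge0$. Choose $1\le j\le k^3$ with $E_{j-1}-E_j\le\varepsilon^3v_0^2T$, and set $\ell=\ell_j$.

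Call a window \emph{good} if dividing it into $k$ equal parts raises its energy by at most $\varepsilon^2v_0^2\ell$. The other windows have total length at most $\varepsilon T$. On a good window, let $g_a$ be the geodesic from $g(0)$ to $g(\ell)$. If $a\ell$ is a division point, the right side of \eqref{cat} at $g=g(a\ell)$ equals $a(1-a)\ell$ times the energy gained by cutting at $a\ell$. Hence $\rho(g(a\ell),g_a)\le\varepsilon v_0\ell/2$. By the speed bound, this distance is at most $2\varepsilon v_0\ell$ for every $a\in[0,1]$.

Finally, write $A(\ell)A(0)^{-1}=V_1e^{\ell\Lambda}V_0$ with $V_0,V_1\in SO(n)$. Set $U=V_0A(0)$ and $B=AU^{-1}e^{-t\Lambda}$. Then $B(0)=V_0^\top$, $B(\ell)=V_1$, and $\sum_i\log^2s_i(B(t))=\rho(g(t),g_{t/\ell})^2$.
\end{proof}

For the next two lemmas, fix $\ell\ge1$, a diagonal matrix $\Lambda$ and a number $b\ge\max\{2,\ell,\|\Lambda\|\}$. Write $D(t)=e^{t\Lambda}$. A smooth path $B$ on $[0,\ell]$ is \emph{tame} if
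\begin{itemize}
\item $\det B>0$;
\item $B$, $B^{-1}$ and $\dot B$ have norm at most $b^{O(1)}$;
\item $\|B^{\pm1}\|=O(1)$ at $t=0$ and $t=\ell$.
\end{itemize}
A \emph{chain} is a sequence $B_0,\dots,B_r$ of tame paths, with $r=O(1)$, in which $B_j$ differs from $B_{j-1}$ only in one column $i_j$.

The following lemma is where $n\ge3$ enters. It is a quantitative relative of the factorization results for parameter-dependent matrices in \cite{vaserstein}.

\begin{lemma}\label{chain}
Let $B=QR$ be the QR factorization of a tame path, where $R$ has positive diagonal. Then a chain joins $B$ to $Q$. If $n\ge3$, a chain joins any two tame paths.
\end{lemma}

\begin{proof}
The Gram--Schmidt formulas show that $Q$ and $R$ are tame. Replace the columns of $R$ by those of $I$, one at a time, and multiply on the left by $Q$. The intermediate factors are triangular, with entries taken from $R$ or $I$, so they are tame. This proves the first claim.

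For the second claim, it suffices to join $Q$ to the constant path $I$. When $n\ge3$, the universal cover of $SO(n)$ is compact. Fix a finite $\delta$-net in it, with $\delta=\delta(n)$ small, and join points at distance at most $3\delta$ by geodesic edges. This defines a map from a finite graph $\mathcal G$ into the cover. The cover is simply connected, so this map is homotopic to the constant map at the identity. Sample the homotopy finely, project to $SO(n)$, and smooth on each edge. We obtain maps $\iota_0,\dots,\iota_k:\mathcal G\to SO(n)$, where $\iota_0$ is the projected original map, $\iota_k\equiv I$, and consecutive maps differ by at most $1/(2\sqrt n)$. All these data depend only on $n$.

Lift $Q$ to the cover. Divide $[0,\ell]$ into equal intervals, of length at least $b^{-O(1)}$, on each of which the lift moves by at most $\delta$. At each division point choose a nearest vertex. Consecutive vertices coincide or are adjacent. Traverse the corresponding edges smoothly, resting near the division points, to obtain a path $\pi(t)$ in $\mathcal G$ of speed at most $b^{O(1)}$.

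For small $\delta$, consecutive members of
\[
Q,\ \iota_0\circ\pi,\ \dots,\ \iota_k\circ\pi=I
\]
differ by at most $1/(2\sqrt n)$. Pass from each to the next one column at a time. Every intermediate matrix is within $1/2$ of $SO(n)$, so all these paths are tame.
\end{proof}

The third lemma is the central step. It writes $B_0D$ as an average of paths, each of which has nearly the generator of $B_rD$. The error is only logarithmic in $b$.

\begin{lemma}\label{lam}
For every chain there are smooth matrices $P_j(t,\theta_1,\dots,\theta_j)$, $0\le j\le r$, of period one in each $\theta_i$, such that $P_0=B_0D$ and:
\begin{itemize}
\item[(i)] $P_j-P_{j-1}=a_je_{i_j}^\top$, where the vector $a_j$ has mean zero in $\theta_j$;
\item[(ii)] all $P_j$ equal $P_0$ when $t$ is within $\tau$ of $\{0,\ell\}$, for some $\tau\ge b^{-O(1)}$;
\item[(iii)] $\det P_j>0$, and $P_j$, $P_j^{-1}$, $\dot P_j$ are bounded in terms of $b$, $n$ and the norm;
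\item[(iv)] for every fixed $(\theta_1,\dots,\theta_r)$,
\begin{equation}\label{cost}
\int_0^\ell\big\|\J[P_r]-\J[B_rD]\big\|\,dt=O(\log b).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
For $j=1,\dots,r$ in turn, multiply column $i_j$ of $B_j,\dots,B_r$ by a small constant $b^{-O(1)}$, so that $\det B_j\le\frac12\det B_{j-1}$. Constant diagonal factors commute with $D$, so $\J[B_rD]$ is unchanged. The bounds $b^{O(1)}$ persist. Of the endpoint bounds we retain only the following consequence, which column scaling preserves:

\smallskip
\noindent(E) At $t=0$ and $t=\ell$, the length of each column is $O(1)$ times its distance from the span of the other columns.
\smallskip

We use induction on the length of such rescaled chains. The case $r=0$ is trivial. Let $P'_0,\dots,P'_{r-1}$ and $\tau'$ be given for $B_1,\dots,B_r$, and let $\mathcal C'$ be the corresponding bound in \eqref{cost}. Put $A'=B_1D$ and $E_j=(A')^{-1}P'_j$. By (ii), $E_j$ extends smoothly by $I$ outside $[0,\ell]$.

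We shall choose $d\le1/4$, then $w\le1/10$, then $\tau$, each a sufficiently small power $b^{-O(1)}$. The letter $\Pi$ denotes bounds $b^{O(1)}$ that do not depend on these three choices.

\emph{Profiles.} Set
\[
q_0=\one^d_{[2,3]},\qquad p_0=\one^1_{[1,4]}+d^{-1}\big(\one^d_{[2-d,2]}+\one^d_{[3,3+d]}\big).
\]
Both are supported in $[0,5]$ and have integrals in $[1,11]$. Also $q_0\le p_0$, and $p_0\ge1/d$ wherever $q_0'\ne0$. Normalize $p_0(s/w)$ and $q_0(s/w)$ to have integral one, and extend them with period one. The resulting functions $p,q$ vanish outside $[0,5w]$ modulo one. Over one period, $p$ consists of four monotone pieces, and
\begin{equation}\label{prof}
q\le11p,\qquad p\le\frac2{dw},\qquad\int_{\{q'\ne0\}}\frac{|q'|}{p}\,ds\le22d.
\end{equation}

\emph{Construction.} Let $u(t)$ and $v(t)$ be column $i=i_1$ of $B_0$ and $B_1$. Let $\nu(t)$ be the unit normal to the other columns with $u_\perp:=\nu^\top u>0$. The determinant condition gives $0<v_\perp:=\nu^\top v\le u_\perp/2$. Write $u-v=a_\perp\nu+a_\parallel$ with $a_\parallel$ orthogonal to $\nu$. With $s=t/\ell-\theta_1$, define
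\[
\hat v=v+p(s)a_\perp\nu+q(s)a_\parallel,\qquad h=\nu^\top\hat v=v_\perp+p(s)a_\perp>0.
\]
The mean of $\hat v$ in $\theta_1$ is $u$. Let $\chi=\one^\tau_{[2\tau,\ell-2\tau]}$, and let $X$ be $B_0$ with column $i$ replaced by $(1-\chi)u+\chi\hat v$.

We pause the later stages while this column is active. Let $\psi$ be the function of period one that equals $s\,\one^w_{[0,5w]}(s)$ on $[-w,1-w]$, and put $\alpha=t-\ell\psi(s)$. Then
\[
0\le\dot\alpha=O(1),\qquad|\alpha-t|\le6w\ell.
\]
Reading $s$ modulo one, we have $\dot\alpha=0$ for $s\in[0,5w]$, and $\alpha=t$ for $s\notin[-w,6w]$. Define
\[
P_{j+1}=X(t,\theta_1)\,D(t)\,E_j(\alpha,\theta_2,\dots,\theta_{j+1}),\qquad0\le j<r.
\]
Since $E_0=I$, property (i) holds for $P_1-P_0$. It holds for the later differences because $X$, $D$, $A'$ and $\alpha$ do not depend on $\theta_2,\dots,\theta_r$. Property (ii) holds once $2\tau+6w\ell\le\tau'$. Property (iii) follows from the induction hypothesis and $\det X\ge\det B_1$.

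To prove (iv), we split $[0,\ell]$ into four sets, the first three of which lie in $[2\tau,\ell-2\tau]$. The last three have total length $O(w\ell+\tau)$. Since $\|\J[B_rD]\|\le\Pi$, on those three it suffices to integrate $\|\J[P_r]\|$.

\emph{1) Times with $s\notin[-w,6w]$.} Here $P_r=P'_{r-1}$, and the contribution is at most $\mathcal C'$.

\emph{2) Times with $s\in[-w,0]\cup[5w,6w]$.} Here $P_r=A'(t)E_{r-1}(\alpha)$. With $Y=A'(t)A'(\alpha)^{-1}$,
\[
\J[P_r](t)=\J[A'](t)+\dot\alpha\,Y\big(\J[P'_{r-1}]-\J[A']\big)(\alpha)\,Y^{-1},
\]
where the last term is absent if $\alpha\notin[0,\ell]$. Since $\|\J[A']\|\le\Pi$, small $w$ gives $\|Y^{\pm1}\|\le2$. The function $\alpha$ is nondecreasing in $t$, so a change of variable bounds the contribution by $4\mathcal C'+w\ell\Pi$.

\emph{3) Times with $s\in[0,5w]$.} Here $\dot\alpha=0$, so $\J[P_r]=\dot XX^{-1}+X\Lambda X^{-1}$. We have $h\ge(1+p)/\Pi$ and $|\hat v|\le\Pi(1+p)$. Let $\hat X$ be $X$ with column $i$ divided by $h$. Then $\|\hat X\|\le\Pi$ and $\det\hat X=\det B_0/u_\perp$, so $\|\hat X^{-1}\|\le\Pi$.

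Row $i$ of $X^{-1}$ is $\nu^\top/h$, and its other rows are those of $\hat X^{-1}$. Moreover, $X\Lambda X^{-1}=\hat X\Lambda\hat X^{-1}$ because $\Lambda$ is diagonal. Differentiating $\hat v$ and using $q\le11p$, we obtain
\[
\|\J[P_r]\|\le\Pi+\frac1\ell\Big(\frac{|p'|}{p+1/\Pi}+\Pi\frac{|q'|}{p}\Big),
\]
where the last quotient is read as zero when $q'=0$. As $t$ crosses $[0,\ell]$, the variable $s$ covers one period. By \eqref{prof}, the contribution is at most
\[
5w\ell\Pi+4\log\Big(1+\frac{2\Pi}{dw}\Big)+22d\Pi=O(\log b).
\]

\emph{4) Times within $2\tau$ of an endpoint.} Here $P_r=XD$, and
\[
\|\J[P_r]\|\le\Pi'+\frac{|\dot\chi|\,|\hat v-u|}{(1-\chi)u_\perp+\chi h},
\]
where $\Pi'=b^{O(1)}$ may depend on $d$ and $w$ but not on $\tau$. At the endpoint, (E) gives $|u|=O(u_\perp)$, $|v|=O(v_\perp)$ and $|a_\parallel|=O(a_\perp)$. Hence $|\hat v-u|=O(u_\perp+h)$. For small $\tau$ this bound persists on the end interval, and $u_\perp$ and $h$ vary there by a factor of at most two. Freezing them, we have
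\[
\int_0^1\frac{(u_\perp+h)\,d\chi}{(1-\chi)u_\perp+\chi h}\le2+\Big|\log\frac h{u_\perp}\Big|=O(\log b).
\]

Altogether, the new bound in \eqref{cost} is $5\mathcal C'+O(\log b)$. There are $O(1)$ induction steps, so the lemma follows.
\end{proof}

\subsection{Construction of the Coordinates}

We can now prove sufficiency in a stronger form.

\begin{proposition}\label{suff}
Let the norm satisfy (a) or (b), and let \eqref{jac} hold on a nonempty forward-invariant set $G$. For every $\lambda\in(0,c)$ and $\eta>0$, there is a uniform change of coordinates that satisfies \eqref{test} on $G$ and
\[
|\Phi(x,t)-x|\le\eta\qquad\text{for all }x\in\R^n,\ t\ge0.
\]
The Jacobian $\nabla F$ is bounded. Its bound and the constants $L,\kappa$ depend only on $n$, the norm, $M$, $K$, $c$ and $\lambda$.
\end{proposition}

\begin{proof}
In case (a), a linear change of variable lets us assume that the norm is Euclidean. We choose $\varepsilon$ small, then $\ell_0$ large, and take $T$ from Lemma~\ref{straight}. An integer $m$ and a tolerance $\delta$ are chosen afterwards, in that order.

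\emph{Step 1: an efficient path on each good window.} Given \eqref{fact}, put $b=\ell+2M+e^{M\varepsilon\ell}$. Since $\dot B=\J[A]B-B\Lambda$, the path $B$ is tame. We claim that a chain joins $B$ to a path $B_*$ with
\begin{equation}\label{eff}
\int_0^\ell\mu(\J[B_*D])\,dt\le\lambda_1\ell+O(1/\varepsilon).
\end{equation}
In case (a), take $B_*=Q$ from Lemma~\ref{chain}. Then $\J[QD]=\dot QQ^\top+Q\Lambda Q^\top$, whose logarithmic norm is $\lambda_1$.

In case (b), fix matrices $S_i$ of positive determinant with $S_ie_ie_i^\top S_i^{-1}=I-P$. Fix also smooth invertible paths joining $S_1,\dots,S_n$ cyclically. Divide the window into $k=\lceil1/\varepsilon\rceil$ rounds of $n$ equal slots, and assume $\ell_0\ge nk$. Define smooth functions $S(t)$ and $\sigma_i(t)$, with $\sigma_i(0)=0$ and derivatives $O(1)$, as follows. In the first half of each $i$th slot, $S=S_i$ and $\sigma_i$ increases monotonically by $\ell/k$. In the second half, $S$ follows the fixed path to the next matrix. At all other times $\sigma_i$ is constant. Set
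\[
B_*=S\exp\Big(\sum_i(\lambda_1-\lambda_i)(t-\sigma_i)e_ie_i^\top\Big).
\]
We have $|t-\sigma_i|\le\varepsilon\ell$, and $\sigma_i=t$ at both endpoints. So $B_*$ is tame, and Lemma~\ref{chain} joins it to $B$. Its generator is
\[
\J[B_*D]=\dot SS^{-1}+\lambda_1I+\sum_i(\lambda_1-\lambda_i)\dot\sigma_i\,(P-I).
\]
Since $\mu(P-I)\le0$ and $S$ makes $nk$ moves, \eqref{eff} follows.

Apply Lemma~\ref{lam} to this chain. For large $\ell_0$, both $\log b$ and $1/\varepsilon$ are $O(M\varepsilon\ell)$. Hence, for all values of the phases $\theta_j$,
\begin{equation}\label{win}
\int_0^\ell\mu(\J[P_r])\,dt\le\lambda_1\ell+O(M\varepsilon\ell).
\end{equation}
The determinant is affine on the segment from $P_{j-1}$ to $P_j$, because only one column changes. By (iii), the paths
\begin{equation}\label{seg}
(1-a)P_{j-1}+aP_j,\qquad a\in[0,1]\text{ constant},
\end{equation}
are therefore bounded, together with their inverses and generators, by a constant $\Gamma\ge2M$. As $\ell\le T$, one $\Gamma$ serves all windows. It does not depend on $m$.

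\emph{Step 2: cells.} Divide time into \emph{blocks} of length $mT$, and each block into $m$ \emph{epochs} of length $T$. Work in one block, starting at $t_b$. Label solutions by $y=x(t_b)$, and write $\varphi_t(y)=\varphi(t;t_b,y)$.

Let $\Xi(y)=\varrho(|y|^2)y$, with $\varrho\ge1$ smooth and nondecreasing. Then
\[
\langle\Xi(y)-\Xi(y'),y-y'\rangle\ge\tfrac12\varrho(|y|^2)\,|y-y'|^2.
\]
If $\varrho$ is large and grows fast enough, the preimage under $\Xi$ of any unit cube is so small that $\nabla\varphi_t$ and $\partial_t\nabla\varphi_t$ oscillate on it by less than $\delta$, at every time of the block.

Take a smooth function $\chi_0:\R\to[0,1]$ of period one that vanishes near $\mathbb Z$ and equals one at distance at least $1/(3m)$ from $\mathbb Z$. For epoch $k\in\{1,\dots,m\}$, put
\[
\zeta_k(y)=\prod_{i=1}^n\chi_0\big(\Xi_i(y)-k/m\big).
\]
For fixed $y$ and $i$, the $i$th factor differs from one for at most one $k$. Consequently,
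\begin{equation}\label{overlap}
\text{each }y\text{ has }\zeta_k(y)=1\text{ in at least }m-n\text{ epochs.}
\end{equation}
The \emph{cells} of epoch $k$ are the preimages under $\Xi$ of the open unit cubes of the grid $(\mathbb Z+k/m)^n$. They are disjoint and locally finite. The restriction $\zeta$ of $\zeta_k$ to a cell has compact support in that cell.

\emph{Step 3: the map.} For each cell, choose a smooth path $A$ on its epoch such that $A$ and $\dot A$ are within $2\delta$ of $\nabla\varphi_t(y)$ and $\partial_t\nabla\varphi_t(y)$ throughout the cell. For small $\delta$ we have $\|\J[A]\|\le2M$. Apply Lemma~\ref{straight}, and then Step~1 on each good window.

Let $W_j$ be the primitive of $a_j$ in $\theta_j$ that vanishes at $\theta_j=0$. By (i), it is periodic. Fix a smooth nondecreasing function $\beta$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$. On the cell and the good window, define
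\[
\Delta(y,t)=\sum_{j=1}^r\frac{\beta(r\zeta(y)-j+1)}{N_j}\,
W_j\big(t,N_1(Uy)_{i_1},\dots,N_j(Uy)_{i_j}\big).
\]
Set $\Delta=0$ outside the cells and on the remaining windows. By (ii), $\Delta$ is smooth and vanishes near the ends of the block.

Differentiating the $j$th term through its last phase gives $\beta(r\zeta-j+1)\,a_je_{i_j}^\top U$. The rest of its Jacobian, and the time derivative of that rest, are bounded by a cell-dependent constant times $(1+N_1+\dots+N_{j-1})/N_j$. In each cell and window, choose $N_1,\dots,N_r$ successively so large that these errors total at most $\delta$ and $|\Delta|\le\eta$.

Put $Z_t(y)=\varphi_t(y)+\Delta(y,t)$. For fixed $y$, the phases and the weights $\beta(r\zeta-j+1)$ are constant during a window. As $j$ increases, the weights consist of ones, at most one intermediate value, and then zeros. Thus, on a good window, $t\mapsto\nabla Z_t(y)$ is within $3\delta$, along with its derivative, of a path \eqref{seg} multiplied on the right by $U$. If $\zeta(y)=1$, this path is $P_rU$. Elsewhere $\nabla Z_t=\nabla\varphi_t$.

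The matrices $U^{\pm1}$ and $(\nabla\varphi_t)^{\pm1}$ are bounded in terms of $MmT$. We can therefore fix one $\delta$, for all cells and blocks, such that $(\nabla Z_t)^{\pm1}$ are uniformly bounded and $\J[\nabla Z_t(y)]$ is within $\varepsilon$ of the generator of the approximating path. A $C^1$ map of $\R^n$ with uniformly bounded inverse Jacobian is a diffeomorphism, by Hadamard's theorem. Define
\[
\Phi(x,t)=Z_t(\varphi_t^{-1}(x))=x+\Delta(\varphi_t^{-1}(x),t).
\]
This is the identity near the ends of each block, so the blocks fit together. The transformed field is $F=(\partial_tZ_t)\circ Z_t^{-1}$. It has the continuous Jacobian
\[
\nabla F(Z_t(y),t)=\J[\nabla Z_t(y)],
\]
whose norm is at most $\Gamma+1$. Hence $\Phi$ is a uniform change of coordinates, with bounds that do not depend on $\eta$.

\emph{Step 4: the integral.} Consider a solution that lies in $G$ throughout a block, and an epoch with $\zeta_k(y)=1$. For small $\delta$, \eqref{jac} gives $\lambda_1\ell\le\log(2K)-c\ell$ on each good window. Take $\ell_0\ge\log(2K)/\varepsilon$. By \eqref{win}, each good window contributes at most $(-c+O(M\varepsilon))\ell$ to the integral in \eqref{test}. The other windows have total length at most $\varepsilon T$, and $\|\nabla F\|\le M$ on them. Since $c\le M$, the epoch contributes at most $(-c+O(M\varepsilon))T$.

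By \eqref{overlap}, at most $n$ epochs remain, and each contributes $O(\Gamma T)$. The average of $\mu(\nabla F)$ over the block is therefore at most
\[
-c+O(M\varepsilon)+O(\Gamma/m).
\]
Choose $\varepsilon$, and later $m$, so that this is at most $-\lambda$. Any interval $[s,t]$ consists of whole blocks and at most two partial blocks. The partial blocks are absorbed by $\kappa=O(\Gamma mT)$.
\end{proof}

\subsection{Perturbations and Contraction Metrics}

The first corollary describes every IES system in our class as a perturbation of a linear contractive system. The set $G$ may, for instance, be an open safe region that a given closed loop leaves invariant.

\begin{corollary}\label{pert}
Let the norm satisfy (a) or (b), and let $G$ be nonempty, open, $K'$-reachable and forward invariant. Under Assumption~\ref{ass}, system \eqref{sys} is IES on $G$ if and only if a uniform change of coordinates brings it to the form
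\[
\dot z=-\lambda z+g(z,t),\qquad\lambda>0,\qquad
\sup\int_s^t\mu\big(\nabla g(z(\tau),\tau)\big)\,d\tau<\infty.
\]
The supremum is over all $t\ge s\ge0$ and all transformed solutions with $x(s)\in G$.
\end{corollary}

\begin{proof}
Since $\mu(\nabla g)=\mu(\nabla F)+\lambda$, the condition is \eqref{test}. Necessity follows from \eqref{jac} and Proposition~\ref{suff}. Sufficiency follows from \eqref{cop} and $K'$-reachability.
\end{proof}

Scalar weights are the device of Leonov's method in dimension theory \cite{leonov}. For IES, they suffice once the coordinates are free.

\begin{corollary}\label{conf}
Let the norm satisfy (a) or (b). Under Assumption~\ref{ass}, suppose \eqref{sys} is IES with rate $c$, and let $\lambda\in(0,c)$. There are a uniform change of coordinates and a bounded continuous function $\vartheta(z,t)$, continuously differentiable along solutions, such that
\[
\mu(\nabla F(z,t))+\dot\vartheta(z,t)\le-\lambda\qquad\text{for all }z,t.
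\]
For the Euclidean norm, $e^{2\vartheta}\nabla\Phi^\top\nabla\Phi$ is thus a conformally flat contraction metric of rate $\lambda$, uniformly equivalent to the Euclidean metric.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{suff} with $\lambda'\in(\lambda,c)$, and put $H=\kappa/(\lambda'-\lambda)$. Let $\xi(\tau)$ be the value of $\mu(\nabla F)$ along the solution through $(z,t)$. Define
\[
\vartheta(z,t)=\int_t^{t+H}\Big(1-\frac{\tau-t}H\Big)\xi(\tau)\,d\tau.
\]
This function is bounded and continuous, and
\[
\xi(t)+\dot\vartheta=\frac1H\int_t^{t+H}\xi(\tau)\,d\tau\le-\lambda.
\]
By \eqref{cop}, $e^{\vartheta}|\delta z|_*$ decays at rate $\lambda$ along the variational equation.
\end{proof}

\begin{remark}
For $n\ge3$, one change of coordinates serves all $\ell_p$ norms, $1\le p\le\infty$, at once. Take $B_*=I$ in Step~1. Then $\mu_p(\J[D])=\lambda_1$ for every $p$, and the functions $\mu_p$ have the common Lipschitz constant $\sqrt n$.
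\end{remark}

\begin{remark}
The hypotheses in \cite{source} take a supremum over the state before integrating. Proposition~\ref{suff}, with $\kappa$ independent of $\eta$, is false in that form. Take $\dot x=Ax$ with $A$ Hurwitz and $\mu(A)>0$. As $\eta\to0$, the transformed flow maps converge to $e^{A(t-s)}$. Lipschitz constants are lower semicontinuous, so multiplying them over $k$ consecutive intervals of length $h$ would give $\|e^{Ah}\|_*^k\le e^\kappa$ for all $k$. However, $\|e^{Ah}\|_*>1$ for small $h>0$.
\end{remark}

\section{Obstructions for the Remaining Norms}

We now show that no other norm is lossless. The coordinates in this section are arbitrary uniform ones and need not be close to the identity. For $n\ge3$, a linear system provides the counterexample.

\begin{proposition}\label{hyper}
Let $n\ge3$, and suppose no projection of rank $n-1$ has norm one. Then, for some $\epsilon>0$, the IES system
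\[
\dot x=-(\epsilon I+e_ne_n^\top)x
\]
fails \eqref{test} after every uniform change of coordinates, even with $\lambda=0$.
\end{proposition}

\begin{proof}
Suppose the test can be met for $\epsilon=1/(nm)$, for every integer $m\ge1$. Fix $m$. Along the solution $x=0$, put $S(t)=\nabla\Phi(0,t)$ and
\[
Y(t,s)=e^{-\int_s^t\mu(\nabla F)\,d\tau}\,S(t)\,e^{-(t-s)(\epsilon I+e_ne_n^\top)}\,S(s)^{-1}.
\]
These matrices compose as transition matrices do, and \eqref{cop} gives $\|Y(t,s)\|_*\le1$ for $t\ge s$.

The function $V=s_1\cdots s_{n-1}$ is submultiplicative. With constants $C_m$ independent of $t$, we have
\[
V(Y(t,0))\ge C_m^{-1}e^{-(n-1)\epsilon t},\qquad|\det Y(t,0)|\le C_me^{-t}.
\]
The first bound follows from \eqref{test}. The second follows from $s_1=O(1)$ and $s_n/s_1\le L^4e^{-t}$.

Let $t_j$ be the first time at which $|\det Y(t,0)|=e^{-j}$. Then $t_j\le j+\log C_m$, so for every $k$,
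\[
\prod_{i=0}^{k-1}V\big(Y(t_{(i+1)m},t_{im})\big)\ge c_m\,e^{-k(n-1)/n},\qquad c_m>0.
\]
Some factor is therefore at least $e^{-1}$. For that index $i$, put $Y_j=Y(t_{im+j},t_{im})$, $0\le j\le m$. Since $V(Y_m)\le O(1)V(Y_j)$, the numbers $V(Y_j)$ have a positive lower bound independent of $m$.

These $m+1$ matrices lie in a fixed compact set. Hence we can choose $j<j'$ so that $\|Y_{j'}-Y_j\|\to0$ as $m\to\infty$. The matrix $X=Y(t_{im+j'},t_{im+j})$ satisfies
\[
XY_j=Y_{j'},\qquad\|X\|_*\le1,\qquad|\det X|\le e^{-1}.
\]
Passing to a subsequence gives limits with $\bar X\bar Y=\bar Y$ and $\operatorname{rank}\bar Y\ge n-1$. Thus $\bar X$ fixes a hyperplane pointwise, and its remaining eigenvalue has modulus at most $e^{-1}$. The powers of $\bar X$ converge to a norm-one projection onto that hyperplane, a contradiction.
\end{proof}

Norms without such a projection exist; see \cite{bohn}. In the plane every norm has one, by the Hahn--Banach theorem, and the obstruction comes from rotation.

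The \emph{turning} of a continuous nonzero planar vector over a time interval is the increment of a continuous choice of its argument. We use the following theorem of Florio \cite{florio}. Let $(h_\tau)_{0\le\tau\le t}$ be an isotopy of $C^1$ diffeomorphisms of $\R^2$, continuous in the $C^1$ topology on compact sets, with $h_0$ the identity. For any $z_0\ne z_1$, there is a point $z$ on the segment between them such that $\nabla h_\tau(z)(z_1-z_0)$ and $h_\tau(z_1)-h_\tau(z_0)$ have the same turning.

\begin{proposition}\label{plane}
Let $|\cdot|_*$ be a norm on $\R^2$ that is not induced by an inner product. Let $\phi$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$. For all sufficiently large $\omega$, the system
\begin{equation}\label{twist}
\dot x=-x+\omega\,\phi(e^t|x|)\begin{bmatrix}-x_2\\x_1\end{bmatrix}
\end{equation}
satisfies Assumption~\ref{ass} and is IES with every rate below one. It fails \eqref{test} after every uniform change of coordinates, even with $\lambda=0$.
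\end{proposition}

\begin{proof}
The Jacobian is bounded and has trace $-2$. The variable $y=e^tx$ rotates with angular velocity $\omega\phi(|y|)$. Hence
\[
\|\nabla\varphi(t;s,x)\|\le\big(1+2\omega\|\phi'\|_\infty(t-s)\big)e^{-(t-s)},
\]
which gives IES with every rate below one.

Every nonzero matrix $J^\circ$ of trace zero has $\mu(J^\circ)>0$. Otherwise, for $t\ge0$, the map $e^{tJ^\circ}$ would send the unit ball into itself and preserve area, so it would be an isometry. A bounded nontrivial one-parameter group of planar linear maps is conjugate to the rotations, so the unit ball would be an ellipse. By compactness, there is therefore $\gamma>0$ such that
\begin{equation}\label{gap}
\mu(J)\ge\tfrac12\operatorname{tr}J+\gamma\|J^\circ\|,\qquad J^\circ=J-\tfrac12(\operatorname{tr}J)I.
\end{equation}

Suppose \eqref{test} holds with $\lambda=0$. Along any transformed solution, Liouville's formula gives $\frac12\int_0^t\operatorname{tr}\nabla F\,d\tau\ge-t-2\log L$. The angular velocity of a solution of the variational equation has modulus at most $\|(\nabla F)^\circ\|$. By \eqref{gap}, its turning over $[0,t]$ has modulus at most
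\begin{equation}\label{turn}
(t+\kappa+2\log L)/\gamma.
\end{equation}
Florio's theorem, applied to the flow of $F$, gives the same bound for the difference of any two distinct transformed solutions.

Identify $\R^2$ with $\mathbb C$. For $1\le r\le2$, let $\Theta_t(r,a)$ be a jointly continuous argument of $\Phi(e^{-t}re^{ia},t)-\Phi(0,t)$. Its derivatives in $r$ and $a$ are bounded by $L^2$. Since $\Phi(\cdot,t)$ is a diffeomorphism, $\Theta_t(r,a+2\pi)=\Theta_t(r,a)\pm2\pi$. Therefore
\[
|\Theta_t(1,\omega t)-\Theta_t(2,0)|\ge\omega t-C,
\]
with $C$ independent of $t$. The curves $0$, $e^{-t}e^{i\omega t}$ and $2e^{-t}$ solve \eqref{twist}, so the increments of both $\Theta_t(1,\omega t)$ and $\Theta_t(2,0)$ obey \eqref{turn}. Letting $t\to\infty$ gives $\omega\le2/\gamma$. The test thus fails whenever $\omega>2/\gamma$.
\end{proof}

This completes the proof of Theorem~\ref{main}.

\subsection{Example}

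For the $\ell_\infty$ norm and a planar matrix $J$ of trace zero,
\[
\mu_\infty(J)=\max\{J_{11}+|J_{12}|,\ -J_{11}+|J_{21}|\}.
\]
Three entries of $J$ have modulus at most $\mu_\infty(J)$, and the fourth has modulus at most $2\mu_\infty(J)$. So \eqref{gap} holds with $\gamma=1/\sqrt7$. By transposition, the same is true for $\ell_1$.

Take $\omega=6>2\sqrt7$ in \eqref{twist}. This is a smooth perturbation of $\dot x=-x$ that vanishes uniformly at an exponential rate and preserves IES. No uniform change of coordinates lets the $\ell_1$ or $\ell_\infty$ integral test certify it. The Euclidean test certifies every rate below one, in coordinates arbitrarily close to the original ones. If the decoupled state $\dot x_3=-x_3$ is appended, Proposition~\ref{suff} shows that the $\ell_1$ and $\ell_\infty$ tests do so as well.

\section{Conclusion}

For systems with continuous and bounded Jacobian, we have classified the norms whose integral test characterizes IES up to a uniform change of coordinates. For these norms, averaging the logarithmic norm along trajectories accounts for every perturbation within the class that preserves IES, and a scalar weight suffices as a contraction certificate. The proof does not cover Jacobians that are bounded only from one side, and it does not produce time-invariant coordinates for autonomous systems. Its distortion bounds are also very large. Finding the least distortion needed to certify a given rate would be the next step toward a computational use of the result.

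\end{document}
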